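# Best-effort Fairness from Separate Learners: The Exact Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-effort fairness asks a classifier to serve each group in a class $\mathcal G$ almost as well as the best hypothesis in $\mathcal H$ for that group. Known general algorithms either list the groups or search over groups and hypotheses jointly. We determine what can be guaranteed, in the worst case over the classes, when one has only an agnostic learner for each class.

For any utility in $[0,1]$, $\mathrm{poly}(1/\varepsilon)$ calls to learners of accuracy $O(\varepsilon)$ yield a deterministic, improper classifier with the following property. Every group in $\mathcal G$ of mass $\alpha$, on which some hypothesis has accuracy $r$, receives accuracy at least

$$\frac{\alpha r^2}{1-\alpha+\alpha r}-\frac{\varepsilon}{\alpha}.$$

For general utilities, the first term cannot be improved at any point $(\alpha,r)$. An improvement requires $\Omega(N)$ calls to exact optimization oracles for classes of size $N$. Under the learning with errors (LWE) assumption, it is also impossible for polynomial-time reductions given the code of the learners, when these have any fixed inverse-polynomial accuracy on the data's marginal.

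We also find the exact guarantee for classification with $K$ labels, and the exact regret under unequal costs for false positives and false negatives. The lower bounds follow from a general theorem. Over finite alphabets, for every continuous requirement comparing a classifier with members of several classes, post-processing a multicalibrated predictor is an optimal reduction.

## 1 Introduction

A group that is hard to classify should not set the standard for other groups. This observation led Krishnaswamy, Jiang, Wang, Cheng and Munagala (2021) to *best-effort* guarantees, which compare the accuracy on each group with the best accuracy that the hypothesis class offers that group.

They gave two methods. The randomized Proportional Fairness (PF) classifier needs only a learner for $\mathcal H$. It gives accuracy $\alpha r^2$ to every subset of mass $\alpha$ whose best hypothesis has accuracy $r$. The BeFair framework aims for accuracy close to $r$ on a structured class $\mathcal G$. To do so, it must find a group *and* a hypothesis that improves on the current classifier there. This search is non-convex. They treated it heuristically for linear classes, and left open general classes, multi-class labels, unequal error costs and deterministic classifiers.

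Parity notions avoid this difficulty, since a learner for $\mathcal G$ and a learner for $\mathcal H$ suffice to enforce them (Kearns et al., 2018). The following example shows why best-effort fairness is different.

**Example 1.** Let $g(x)$ and $h(x)$ be independent fair bits. The label is $h(x)$ when $g(x)=1$, and $1-h(x)$ otherwise. Then $h$ is perfect on $g$, which is half of the population. Yet $g$ is independent of the label, and so is $h$. A learner for $\mathcal G$ has no reason to return $g$, and a learner for $\mathcal H$ has no reason to return $h$.

*What is the best guarantee that two separate learners can give?* We answer this for every group size and every benchmark accuracy. A single deterministic classifier is optimal at all of them simultaneously. For perfectly classifiable groups and general utilities, the answer is accuracy $\alpha$. The proportional bound of PF, derived as a limit for arbitrary subsets, is therefore also the exact computational limit for small classes of groups.

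### 1.1 Related literature

The full best-effort guarantee is also called multi-group learning (Blum and Lykouris, 2020; Rothblum and Yona, 2021). Oracle-based algorithms for general classes either enumerate the groups (Acharya et al., 2024) or optimize over pairs $(g,h)$ (Tosh and Hsu, 2022; Globus-Harris et al., 2022; Deng et al., 2024). Globus-Harris et al. also study alternation between two oracles, which reaches a local optimum.

The closest work is Okoroafor (2026a). It attains near-optimal sample complexity with a pair oracle, and proves that implementing this oracle from separate oracles is NP-hard. It leaves open whether a learner with separate oracles can avoid the joint problem and attain the same rate. Corollary 2 gives a negative answer for efficient black-box learners, and Theorems 1–3 determine what they can attain.

Our upper bounds use the boosting arguments behind multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021), with a fixed marginal as in Kalai and Kanade (2009). Lemma 1 below is standard. Kim et al. (2019) and Gopalan et al. (2022) derive accuracy guarantees from such predictors when the comparator is represented in the class of tests. Here the product of a group and a hypothesis is not available as a test.

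Blanc (2026) obtains the optimal error under malicious noise, and shows that post-processing a calibrated multiaccurate predictor attains it. That result gives the case $K=2$, $r=1$ of our upper bound, with a randomized classifier and for arbitrary subsets. Retraining where an auditor predicts failure is a known heuristic (Lahoti et al., 2020). Algorithm 1 is a version with an optimal guarantee.

Lower bounds against optimization oracles appear in Hazan and Koren (2016) and Okoroafor (2026b). The role of pairwise independence here is analogous to its role in approximation resistance (Austrin and Mossel, 2009). Our cryptographic bound combines lockable obfuscation with concatenated list decoding in the style of Sudan et al. (2001).

### 1.2 Our model and results

Data are drawn from a distribution $D$ on $X\times Y$ with marginal $\mu$. A classifier makes decisions in a set $A$, scored by a utility $u:A\times Y\to[0,1]$. Ordinary classification has $A=Y$ and $u(a,y)=\mathbf 1[a=y]$. Write $u_f=u(f(x),y)$, averaged over the randomness of $f$ if it has any. For a group $g:X\to\{0,1\}$, let

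$$\mu(g)=\mathbb E[g],\qquad U_g(f)=\mathbb E[g\,u_f].$$

The accuracy of $f$ on $g$ is $U_g(f)/\mu(g)$. Output classifiers need not belong to $\mathcal H$ or its convex hull.

**Definition 1 (Access to a class).** Let $\mathcal C$ be a class of functions $X\to Z$.

- An *ERM oracle* takes a finite list of pairs $(x_j,w_j)$ with $w_j:Z\to\mathbb R$. It returns an $h\in\mathcal C$ maximizing $\sum_jw_j(h(x_j))$.
- A *$\tau$-learner* takes independent samples $(x,w)$ with $x\sim\mu$ and $w:Z\to[-1,1]$, under any joint law. With probability at least $0.9$, it returns a function $h:X\to Z$ whose *value* $\mathbb E\,w(h(x))$ is at least the best value in $\mathcal C$ minus $\tau$.

For a class of size $N$, one ERM call on $O(\log N/\tau^2)$ samples is a $\tau$-learner. Our algorithms need only $\tau$-learners. Our lower bounds hold in two models.

**Definition 2.** An event concerning the instance and the output classifier is *unavoidable* if both statements below hold.

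**(O) Oracle access.** There is $c>0$ with the following property for all large $N$. Take any randomized algorithm that makes at most $cN$ ERM calls and whose sample size is bounded independently of $X$. Then the event has probability at least $0.9$ on some instance with finite $X$ and classes of size at most $N$. Computation is unrestricted, and oracles return complete truth tables.

**(C) Access to code.** Assume LWE, in the form stated in Appendix A.5. For every constant $C\ge1$, there is a sampler of size $\mathrm{poly}(n)$ that outputs an instance described by circuits, together with circuits that are $n^{-C}$-learners for its classes. Take any polynomial-size algorithm that receives the learners' circuits and samples from $D$, and outputs a possibly randomized circuit. Then the event has probability $1-o(1)$.

In (C), the learners are required to work on the marginal $\mu$, and their code is the algorithm's only description of the classes.

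Section 2 finds the exact guarantee for general utilities. Section 3 treats a fixed number of labels and unequal costs. Section 4 gives the general characterization. Proofs appear in the Appendix.

## 2 Best-effort guarantee for arbitrary utilities

Suppose that we have separate access to $\mathcal G$ and $\mathcal H$. For $0\le\beta\le\alpha\le1$, define

$$F(\alpha,\beta)=\frac{\beta^2}{1-\alpha+\beta},\qquad F(1,0)=0.$$

We begin with the limit on what can be promised.

**Theorem 1.** Let $0\le\beta\le\alpha\le1$ and $\varepsilon>0$. There is a $\{0,1\}$-valued utility on finite sets for which the following event is unavoidable: the output $f$ and some $g\in\mathcal G$, $h\in\mathcal H$ satisfy

$$|\mu(g)-\alpha|\le\varepsilon,\qquad U_g(h)\ge\beta-\varepsilon,\qquad U_g(f)\le F(\alpha,\beta)+\varepsilon.\tag{1}$$

This applies even to randomized classifiers designed for one pair $(\alpha,\beta)$.

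### 2.1 A deterministic classifier that meets the bound

The algorithm maintains a classifier $f$ and an estimate $m(x)$ of its utility at $x$. The group learner corrects the estimate. The hypothesis learner retrains wherever the estimate is low.

To *search* a class, run its $\tau$-learner logarithmically many times, and estimate the value of each output to within $\tau$ on fresh samples. If an estimate is at least $3\tau$, return that function, whose true value is at least $2\tau$. Otherwise the search *fails*, and every member of the class has value at most $5\tau$. An explicit list can be searched without a learner. We choose the repetitions so that these conclusions hold throughout a run with probability at least $0.995$.

**Algorithm 1.** Let $1/\tau$ be an integer and $\Theta=\{0,\tau,\dots,1\}$. Start with a constant $f$ and $m\equiv0$. Repeatedly perform the first step whose search succeeds. Return $f$ when all fail.

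1. Search $\mathcal G$ with value $\mathbb E[g\,(m-u_f)]$. Set $m\leftarrow\max(0,m-\tau g)$.
2. Search $\Theta$ with value $\mathbb E[\mathbf 1[m\le\theta](u_f-m)]$. Set $m\leftarrow\min(1,m+\tau\mathbf 1[m\le\theta])$.
3. For each $\theta\in\Theta$, search $\mathcal H$ with value $\mathbb E[\mathbf 1[m\le\theta](u_h-u_f)]$. At the first success, replace $f$ by $h$ on $\{m\le\theta\}$.

Step 3 is ordinary training on a subpopulation, since the term $u_f$ does not depend on $h$.

**Theorem 2.** Let $u$ be any utility in $[0,1]$, and let $\tau=1/\lceil15/\varepsilon\rceil$. Given $\tau$-learners, Algorithm 1 makes $\tilde O(\varepsilon^{-3})$ calls for $\mathcal G$ and $\tilde O(\varepsilon^{-2})$ calls for $\mathcal H$. With probability at least $0.99$, its deterministic output satisfies

$$U_g(f)\ \ge\ F\big(\mu(g),U_g(h)\big)-\varepsilon\qquad\text{for all }g\in\mathcal G,\ h\in\mathcal H,$$

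and $\mathbb E[u_f]\ge\sup_{h\in\mathcal H}\mathbb E[u_h]-\varepsilon$.

**Interpreting the results.** Setting $\beta=\alpha r$ gives the accuracy $\alpha r^2/(1-\alpha+\alpha r)$. This equals $\alpha$ when $r=1$, equals $r$ when $\alpha=1$, and is always at least the PF bound $\alpha r^2$. The number of calls does not depend on the label space.

Algorithm 1 also keeps the overall accuracy of the best hypothesis, which PF does not. With no features and labels split 60/40, PF has accuracy $0.52$, against $0.6$ for the best constant. In exchange, Algorithm 1 protects only the groups in $\mathcal G$, and its output evaluates learned group functions at prediction time.

## 3 Best-effort guarantees for a fixed set of labels

Ordinary classification has one correct decision per example, which permits a somewhat better guarantee. For $K\ge2$, let $F_K(\alpha,\beta)$ be the optimum of

$$\begin{aligned}
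\min\quad&\sum_{j=1}^K\alpha_j/j\\
\text{such that}\quad&\sum_jW_j=1,\qquad\sum_j\alpha_j=\alpha,\qquad0\le\alpha_j\le W_j,\\
&\sum_j\min(\alpha_j,W_j/j)\ge\beta.
\end{aligned}\tag{2}$$

Think of a region of mass $W_j$ where $j$ labels look equally likely, and where the group has mass $\alpha_j$.

**Theorem 3.** Consider classification with $K$ labels, and let $\varepsilon>0$.

(a) For all $0\le\beta\le\alpha\le1$, event (1) with $F_K$ in place of $F$ is unavoidable.

(b) Let $\tau=\varepsilon/(10K+10)$. With $\tilde O(K^3/\varepsilon^2)$ calls to $\tau$-learners, one can find a deterministic $f$ such that, with probability at least $0.99$,

$$U_g(f)\ge F_K\big(\mu(g),U_g(h)\big)-\varepsilon\qquad\text{for all }g\in\mathcal G,\ h\in\mathcal H.$$

**Corollary 1.** We have $F_2(\alpha,\beta)=\max\{\alpha/2,\ \beta-(1-\alpha)/2\}$. For every $K$, $F\le F_K\le\frac98F+\frac1K$.

Thus the square in the PF bound is necessary even for ordinary classification, once there are many labels.

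The $\delta$-BeFair constraints ask that $\mathrm{err}_g(f)\le\delta\,\mathrm{err}_g(h)+\gamma$ for all $g$ and $h$. Here $\mathrm{err}_g(f)=\mu(g)-U_g(f)$. With a pair oracle, improper learners achieve every $\gamma>0$ on classes of finite VC dimension (Tosh and Hsu, 2022).

**Corollary 2.** Fix $K\ge2$ and $\delta\ge1$. With separate learners, every slack $\gamma>1/4$ is achievable. For every $\gamma<1/4$, violating a constraint is unavoidable.

We can also weigh the two kinds of error differently.

**Corollary 3.** In binary classification, let false positives cost $\lambda_0>0$ and false negatives cost $\lambda_1>0$. Put $\lambda=\lambda_0\lambda_1/(\lambda_0+\lambda_1)$, and define the regret on $g$ as $\sup_h\mathbb E[g\,(\mathrm{cost}_f-\mathrm{cost}_h)]$. For every $\varepsilon>0$, separate learners achieve regret at most

$$\lambda\min\{\mu(g),1-\mu(g)\}+\varepsilon$$

on every $g\in\mathcal G$. For every $\alpha\in[0,1]$, it is unavoidable that some group of mass within $\varepsilon$ of $\alpha$ has regret at least $\lambda\min\{\alpha,1-\alpha\}-\varepsilon$.

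In both corollaries, the number of calls and the required learner accuracy are independent of the classes.

## 4 A more general version: arbitrary requirements

Fix finite sets $A,Y,Z_1,\dots,Z_k$, and let $Z=\prod_iZ_i$. An instance has classes $\mathcal H_i$ of functions $X\to Z_i$. Fix a family $\mathcal S$ of subsets of $[k]$. For each $S\in\mathcal S$, the algorithm has access to the product class $\mathcal H_S=\prod_{i\in S}\mathcal H_i$. In (O), the size bound applies to each $\mathcal H_i$.

A *requirement* is a continuous real function $\Phi$ on distributions over $A\times Y\times Z$. The *violation* of a classifier $f$ is

$$\sup_{h_1\in\mathcal H_1,\dots,h_k\in\mathcal H_k}\Phi\big(\text{law of }(f(x),y,h_1(x),\dots,h_k(x))\big).$$

The earlier sections have $k=2$ and $\mathcal S=\{\{1\},\{2\}\}$. Other choices express guarantees for intersections of groups, or against ensembles of hypotheses, with any chosen collection of joint learners.

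Consider a game that involves neither features nor classes.

1. The adversary picks a finite set of signals and a joint law $\nu$ of a signal $v$ and a label $y$.
2. The learner picks a randomized rule $\pi(a\mid v)$.
3. The adversary picks a kernel $\kappa(z\mid v,y)$ that is *admissible*: for each $v$ and $S\in\mathcal S$, the law of $(z_i)_{i\in S}$ does not depend on $y$.

Its outcome and value are

$$\mathrm{out}(\nu,\pi,\kappa)(a,y,z)=\sum_v\nu(v,y)\pi(a\mid v)\kappa(z\mid v,y),\qquad
\mathrm{val}=\sup_\nu\inf_\pi\sup_\kappa\Phi(\mathrm{out}(\nu,\pi,\kappa)).$$

**Theorem 4.** Fix finite alphabets, a family $\mathcal S$, a continuous requirement $\Phi$ and $\varepsilon>0$.

(a) Violation at least $\mathrm{val}-\varepsilon$ is unavoidable.

(b) There are $\tau>0$ and $Q$, independent of the instance, such that $Q$ calls to $\tau$-learners achieve violation at most $\mathrm{val}+\varepsilon$ with probability at least $0.99$. The output is a possibly randomized post-processing of a multicalibrated predictor.

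Consequently, every target above $\mathrm{val}$ takes a constant number of oracle calls, and every target below it takes $\Omega(N)$ calls or is impossible. No such target has complexity $\Theta(\log N)$ or $\Theta(\sqrt N)$.

## 5 Conclusions

Separate learners for groups and hypotheses give a deterministic classifier that meets the proportional guarantee on every group in $\mathcal G$, at an arbitrarily small loss in overall accuracy. Theorems 1–3 identify the best such guarantee. Theorem 4 identifies the only obstruction: functions that carry no further information about the label in the combinations we can search, but do so in combinations we cannot.

The lower bounds are worst-case over the classes, and they do not exclude better algorithms for particular pairs such as linear groups and linear hypotheses. Two questions remain open. Does (C) hold for learners that work on every marginal and at every inverse-polynomial accuracy? What is the least number of calls needed in Theorem 2?

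## A Omitted proofs

We prove the upper bounds first, then Theorem 4(a), and then its consequences. In the upper bounds we condition on all searches being correct.

### A.1 Proof of Theorem 2

*Termination.* Steps 1 and 2 each decrease $\mathbb E(m-u_f)^2\in[0,1]$ by at least $4\tau^2-\tau^2$, since clipping can only help. So there are at most $1/(3\tau^2)$ such steps between changes of $f$. Step 3 increases $\mathbb E u_f$ by at least $2\tau$, so it succeeds at most $1/(2\tau)$ times. Each visit to Step 3 uses at most $1+1/\tau$ searches. This gives the stated numbers of calls.

*Guarantee.* On termination, for all $g$, $h$ and $\theta$,

$$\mathbb E[g(m-u_f)]\le5\tau,\qquad\mathbb E[\mathbf 1[m\le\theta](u_h-m)]\le10\tau.\tag{3}$$

The second bound adds the conclusions of Steps 2 and 3. Step 3 at $\theta=1$ also gives the claim about overall utility.

Fix $s\in[0,1]$, and let $w(m)=\min(1,s^2/m)$ with $w(0)=1$. For $b\in\{0,1\}$ and $t,m\in[0,1]$, we claim that

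$$(2s-s^2)\,bt-s^2(1-b)\ \le\ bm+w(m)(t-m).\tag{4}$$

For $b=0$, this follows from $m\,w(m)\le s^2$. For $b=1$, both sides are affine in $t$, so it suffices to check the endpoints. At $t=0$, it reads $0\le m(1-w(m))$. At $t=1$, the right side is either $1$ or $m+s^2/m-s^2$, and both are at least $2s-s^2$.

The function $w$ is nonincreasing, nonnegative and equal to $1$ at $0$. On $\Theta$, it is therefore a convex combination of the functions $\mathbf 1[m\le\theta]$. By (3), $\mathbb E[w(m)(u_h-m)]\le10\tau$.

Apply (4) with $b=g(x)$ and $t=u_h$, and take expectations. With $\alpha=\mu(g)$ and $\beta=U_g(h)$,

$$2s\beta-s^2(1-\alpha+\beta)\le\mathbb E[gm]+10\tau\le U_g(f)+15\tau.$$

The maximum of the left side over $s\in[0,1]$ is $F(\alpha,\beta)$. For $\beta>0$ it is attained at $s=\beta/(1-\alpha+\beta)$. ∎

This also expresses $F$ as a maximum of affine functions, so $F$ is convex.

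### A.2 Proofs of Theorems 3(b) and 4(b)

A *predictor* $q$ maps $x$ to a distribution on $Y$. A *test* consists of an accessible class and a function $\psi(q,z,y)\in[-1,1]$. The *advantage* of a function $h$ in this test is

$$\mathbb E\Big[\psi(q(x),h(x),y)-\sum_{y'}q_{y'}(x)\,\psi(q(x),h(x),y')\Big].$$

**Lemma 1.** Given $J$ tests, $O(J(1+\log|Y|/\tau^2))$ searches produce a predictor with positive entries against which every class member has advantage at most $10\tau$ in every test.

*Proof.* Start with the uniform predictor. Search each test, using half the advantage as the value. If all searches fail, stop. Otherwise we have a function $h$ with advantage at least $4\tau$. Multiply $q_y(x)$ by $\exp(4\tau\psi(q(x),h(x),y))$ and normalize. By Hoeffding's lemma, $\mathbb E[-\ln q_y(x)]$ falls by at least $16\tau^2-8\tau^2$. This quantity starts at $\ln|Y|$ and stays nonnegative. ∎

**Proof of Theorem 3(b).** Sort the entries of $q$ as $q_{(1)}\ge\dots\ge q_{(K)}$, breaking ties by label. Put $q_{(K+1)}=0$ and $d_j=q_{(j)}-q_{(j+1)}$. Let $\omega_j(q,y)=d_j/q_y$ if $y$ is among the first $j$ labels, and $\omega_j(q,y)=0$ otherwise. Then

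$$\sum_j\omega_j(q,y)=1,\qquad\sum_yq_y\omega_j(q,y)=jd_j,\qquad\sum_jjd_j=1.$$

Apply Lemma 1 with $2K+1$ tests. For $\mathcal G$, use $z\,\omega_j(q,y)$ for each $j$, and $-z\,\mathbf 1[y\text{ is ranked first}]$. For $\mathcal H$, use $\mathbf 1[z=y]\,\omega_j(q,y)$ for each $j$. Let $f(x)$ be the label ranked first.

Fix $g$ and $h$. Set $W_j=\mathbb E[jd_j]$ and $\alpha_j=\mathbb E[g\,jd_j]$. These satisfy the first line of constraints in (2), with $\alpha=\mu(g)$. The tests give

$$\mathbb E[g\,\omega_j]\le\alpha_j+10\tau,\qquad\mathbb E[\mathbf 1[h(x)=y]\,\omega_j]\le W_j/j+10\tau.$$

Both left sides are at least $\mathbb E[g\,\mathbf 1[h(x)=y]\,\omega_j]$. Summing over $j$,

$$U_g(h)\le\sum_j\min(\alpha_j,W_j/j)+10K\tau.$$

The remaining test gives $U_g(f)\ge\mathbb E[g\,q_{(1)}]-10\tau=\sum_j\alpha_j/j-10\tau$.

It remains to repair a shortfall of at most $10K\tau$ in the last constraint of (2), with $\beta=U_g(h)\le\alpha$. While there is a shortfall, some $j\ge2$ has $\alpha_j>W_j/j$. Move equal amounts $d$ from $\alpha_j$ to $\alpha_1$ and from $W_j$ to $W_1$, until the shortfall vanishes or $\alpha_j=W_j/j$. This preserves the other constraints. It raises the constrained sum and the objective by the same amount, $d(1-1/j)$. Hence

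$$F_K(\alpha,\beta)\le\sum_j\alpha_j/j+10K\tau\le U_g(f)+\varepsilon.\qquad∎$$

**Proof of Theorem 4(b).** Fix a small $\eta>0$. Partition the distributions on $Y$ into $L$ cells of $\ell_1$-diameter at most $\eta$, and choose a representative $q^v$ of each cell $v$. Apply Lemma 1, for every $S\in\mathcal S$, to all tests $\pm\mathbf 1[q\in v,\ z=z_0,\ y=y_0]$. Take $\tau=\eta/(10L|Z||Y|)$.

Let $V$ be the cell of $q(x)$, and let $\nu$ be the law of $(V,y)$. Fix $h_1,\dots,h_k$, and write $h_S=(h_i(x))_{i\in S}$. Summing the tests and using the diameter bound gives

$$\sum_{v,z,y_0}\big|\Pr[V=v,h_S=z,y=y_0]-\Pr[V=v,h_S=z]\,q^v_{y_0}\big|\le2\eta.$$

Summing out $z$ shows that $q^V$ is within $2\eta$ of $\nu(\cdot\mid V)$ on average. Therefore

$$\mathbb E\,\big\|\mathrm{law}(h_S\mid V,y)-\mathrm{law}(h_S\mid V)\big\|_1\le4\eta.\tag{5}$$

Hoffman's (1952) bound says that the distance from a point to a nonempty polyhedron is at most a constant times the violation of its constraints. The constant depends only on the constraint matrix. For each $v$, apply it to the distributions on $Z$ whose $S$-marginals equal $\mathrm{law}(h_S\mid V=v)$ for all $S\in\mathcal S$. This set contains $\mathrm{law}(h_{[k]}\mid V=v)$, so it is nonempty. By (5), there is an admissible kernel $\kappa$ within $O(\eta)$ of $\mathrm{law}(h_{[k]}\mid V,y)$ on average. The implied constant depends only on $Z$ and $\mathcal S$.

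Estimate $\nu$ by $\hat\nu$ to within $\eta$, with probability $0.995$. Choose $\pi$ such that $\Phi(\mathrm{out}(\hat\nu,\pi,\kappa'))\le\mathrm{val}+\varepsilon/2$ for every admissible $\kappa'$. Output $f(x)\sim\pi(\cdot\mid V)$.

The law of $(f(x),y,h_{[k]})$ is within $O(\eta)$ of $\mathrm{out}(\hat\nu,\pi,\kappa)$. Since $\Phi$ is uniformly continuous, a sufficiently small $\eta$ proves the claim. ∎

### A.3 Theorem 4(a): the common construction

Choose $\nu$ with $\inf_\pi\sup_\kappa\Phi(\mathrm{out}(\nu,\pi,\kappa))>\mathrm{val}-\varepsilon/2$, and discard signals of probability zero. The set of rules is compact. So there are admissible kernels $\kappa_1,\dots,\kappa_R$ such that, against every rule, one of them gives $\Phi>\mathrm{val}-\varepsilon/2$.

Let $\bar\kappa=\kappa_1\otimes\dots\otimes\kappa_R$. It produces an *array* in $Z^R$, with $R$ rows and $k$ columns. Admissibility gives:

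> **(∗)** For $S\in\mathcal S$, the law of the columns $S$ under $\bar\kappa(\cdot\mid v,y)$ does not depend on $y$.

Both instances below consist of array-valued functions on $X$: one *planted* array $\mathbf z^*$ and many *decoys*. The class $\mathcal H_i$ contains every function occurring in column $i$ of an array. Fix a label $y_0$.

It suffices to show that, with the required probability,

$$\mathrm{law}(f(x),y,\mathbf z^*(x))\text{ is within }o(1)\text{ of }\mathrm{out}(\nu,\pi,\bar\kappa)\text{ for some rule }\pi.\tag{6}$$

By uniform continuity, some row of $\mathbf z^*$ then witnesses violation at least $\mathrm{val}-\varepsilon$.

### A.4 Theorem 4(a) with oracle access

Let $\mu$ be uniform on $X=[M]$, where $M\to\infty$. Independently at each $x$, draw $(v(x),y(x))\sim\nu$ and then $\mathbf z^*(x)\sim\bar\kappa(\cdot\mid v(x),y(x))$. The label of $x$ is $y(x)$. Draw $N'=\lfloor N/R\rfloor-1$ independent decoys, with independent values from $\bar\kappa(\cdot\mid v(x),y_0)$. Oracles break ties by a fixed order on all tuples of functions.

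Suppose the algorithm makes at most $Q$ calls. Its *null run* uses the same sample and coins, with the planted array removed from the classes. Let $E_S$ be the event that restoring the planted array would change the answer to some $S$-query of the null run. If no $E_S$ occurs, the real run equals the null run.

The event $E_S$ depends on the planted array only through its columns $S$. By (∗), its probability is unchanged if the planted array is replaced by a fresh decoy.

Suppose $E_S$ occurs for this fresh decoy. Then the run with all $N'+1$ decoys departs from the null run. Its first changed answer contains a function that, in its column, belongs only to the fresh decoy. At most $kQ$ arrays can be the sole owner of a returned function. The $N'+1$ decoys are exchangeable, and the run depends on them symmetrically. Hence

$$\Pr[E_S]\le\frac{kQ}{N'+1}.$$

For $Q\le cN$ with $c$ small enough, the real and null runs agree with probability at least $0.95$.

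Now condition on $v(\cdot)$, the decoys, the sample and the coins. This fixes the null output $f$. Let $\pi(\cdot\mid v)$ be its average decision distribution over points with signal $v$. At unsampled points, the pairs $(y(x),\mathbf z^*(x))$ remain independent, with their original laws given $v(x)$. The sampled points have vanishing mass, and the signal frequencies converge to those of $\nu$. Chebyshev's inequality gives (6) for the null output with probability $1-o(1)$.

Thus the violation is at least $\mathrm{val}-\varepsilon$ with probability at least $0.9$ for large $M$. Averaging gives a fixed instance with this property. ∎

### A.5 Theorem 4(a) with access to code

We assume that LWE with subexponential modulus-to-noise ratio is hard for polynomial-size circuits. We use pseudorandom functions, which this assumption provides, and two published results.

*Lockable obfuscation* (Goyal et al., 2017; Wichs and Zirdelis, 2017; perfect correctness by Goyal et al., 2020). Given a circuit $P$, a lock $\ell\in\{0,1\}^n$ and a message, one can efficiently produce a program $\tilde P$. It returns the message on inputs where $P$ outputs $\ell$, and returns $\bot$ elsewhere. If $\ell$ is uniform and independent of $P$ and the message, then $\tilde P$ is computationally indistinguishable from a simulation depending only on their sizes. The distinguisher may know $P$ and the message.

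*List decoding* (Guruswami and Sudan, 1999). Given $M$ distinct points in $\mathbb F^2$, one can list all polynomials of degree less than $n$ passing through more than $\sqrt{nM}$ of them, in time $\mathrm{poly}(M,n,|\mathbb F|)$.

**The instance.** Put $\tau=n^{-C}$. Let $\mathbb F$ be a binary field of size $\Theta(n/\tau^4)$, with a sufficiently large constant. We round $\nu$ and all weights to $n$ bits, which introduces negligible errors.

A point is $x=(v,\xi,\rho_0,\rho_1,e)$, with independent coordinates. The signal $v$ follows its marginal under $\nu$. The elements $\xi,\rho_0,\rho_1\in\mathbb F$ and $e\in\{0,1\}^n$ are uniform. Write $\rho(t)=\rho_0+\rho_1t$. The label $y(x)$ is sampled from $\nu(\cdot\mid v)$, using as coins the value at $x$ of a pseudorandom function with key $sk$.

Fix maps $T(v,y,\cdot):\mathbb F\to Z^R$ that send a uniform element to within $O(1/|\mathbb F|)$ of $\bar\kappa(\cdot\mid v,y)$. Draw $\ell\in\{0,1\}^n$ independently, and read it as the coefficients of a polynomial over $\mathbb F$. The planted array and the decoys are

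$$\mathbf z^*(x)=T\big(v,y(x),\rho(\ell(\xi))\big),\qquad\mathbf z^t(x)=T\big(v,y_0,\rho(t)\big)\quad(t\in\mathbb F).$$

The decoys are public. For the analysis, let $\mathbf z^\circ=T(v,y(x),\zeta)$, where $\zeta\in\mathbb F$ is fresh and uniform.

**Lemma 2.** There is a polynomial-time procedure that knows $sk$ but not $\ell$, and does the following. Suppose it receives polynomially many samples $(x,W)$, with $x\sim\mu$ and $W:Z^R\to[-1,1]$, such that

$$\mathbb E\,W(\mathbf z^*(x))-\mathbb E\,W(\mathbf z^\circ)\ge\tau/4.\tag{7}$$

Then, with probability at least $0.99$, it outputs a list containing $\ell$.

*Proof.* Define

$$\sigma(\xi,t)=\mathbb E[W(T(v,y(x),\rho(t)))\mid\xi],\qquad\Delta(\xi,t)=\sigma(\xi,t)-\mathbb E[W(\mathbf z^\circ)\mid\xi].$$

For a fixed label $y'$ and array $\mathbf z$, put

$$\chi_t^{y',\mathbf z}=\mathbf 1[T(v,y',\rho(t))=\mathbf z]-\Pr_\zeta[T(v,y',\zeta)=\mathbf z].$$

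The values $\rho(t)$ are uniform and pairwise independent given $(v,\xi)$. So, given $\xi$, these functions are orthogonal as $t$ varies, and have norm at most one. Moreover,

$$\Delta(\xi,t)=\sum_{y',\mathbf z}\mathbb E\big[W(\mathbf z)\,\mathbf 1[y(x)=y']\,\chi_t^{y',\mathbf z}\mid\xi\big].$$

Bessel's inequality and the triangle inequality give $\sum_t\Delta(\xi,t)^2\le B^2$, where $B=|Y||Z|^R$. Thus at most $L=\lceil256B^2/\tau^2\rceil$ values of $t$ have $\Delta(\xi,t)\ge\tau/16$.

Estimate every $\sigma(\xi,t)$ to within $\tau/32$, with overall probability $0.99$. For each $\xi$, retain the $L$ values of $t$ with the largest estimates. If $\Delta(\xi,t)\ge\tau/8$, then every value ranked at least as high as $t$ has $\Delta\ge\tau/16$. So $t$ is retained.

By (7) and $\Delta\le2$, at least a $\tau/16$ fraction of the $\xi$ satisfy $\Delta(\xi,\ell(\xi))\ge\tau/8$. Hence $\ell$ passes through at least $\tau|\mathbb F|/16$ of the $L|\mathbb F|$ retained points. This exceeds $\sqrt{nL|\mathbb F|}$ by the choice of $\mathbb F$, so list decoding finds $\ell$. ∎

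Let $P_{sk}$ take a sample and an index $j$. It outputs the $j$-th listed polynomial with $0/1$ coefficients, or $0^n$ if there is none. Let $\tilde P$ be its obfuscation, with lock $\ell$ and message $sk$.

**The learners.** Fix $S\in\mathcal S$. A *template* assigns to each $i\in S$ either a decoy function in column $i$ or a row number. There are polynomially many templates. Given $(x,w)$ and a template, define $W(\mathbf z)$ as follows: read the numbered slots from $\mathbf z$, evaluate the decoy slots at $x$, and apply $w$. Every member of $\mathcal H_S$ has value $\mathbb E\,W(\mathbf z^*(x))$ for some template.

The learner runs $\tilde P$ on its converted sample, for every template and index. If it receives $sk$, it runs $P_{sk}$ on the same input to obtain $\ell$. It then knows the classes and performs ERM over $\mathcal H_S$. Otherwise it performs ERM over the tuples consisting only of decoy functions. With polynomially many samples, either ERM step loses at most $\tau/2$, with probability $0.99$.

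To check correctness, note that $W$ reads only the columns $S$. By (∗), replacing $y(x)$ by $y_0$ in $\mathbb E\,W(\mathbf z^\circ)$ changes it by $O(1/|\mathbb F|)$. So does replacing $\zeta$ by $\rho(t)$ for a fresh uniform $t$, since $\rho$ is a bijection unless $\rho_1=0$. The result is an average of values of decoy tuples.

Consequently, if some member beats all decoy tuples by more than $\tau/2$, its template satisfies (7). The learner then obtains $sk$ with probability at least $0.99$. In either case it is a $\tau$-learner. Its code consists of $\tilde P$ and public information.

**Hardness.** The lock is independent of $sk$ and the labeled samples. We may therefore replace $\tilde P$ by its simulation, even for a distinguisher that knows $sk$. After this replacement, recovering $sk$ from samples would break the pseudorandom function. So no polynomial-size algorithm recovers $sk$ from the real $\tilde P$ and samples, except with negligible probability.

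Let $f$ be the algorithm's output. Using fresh labeled samples, we can run $\tilde P$ on each of the constantly many weight functions

$$W(\mathbf z)=\pm\mathbf 1[f(x)=a',\ y=y',\ \mathbf z=\mathbf z'].$$

If any of them satisfies (7), this recovers $sk$ with probability at least $0.99$. Hence, except with negligible probability, the laws of $(f(x),y,\mathbf z^*(x))$ and $(f(x),y,\mathbf z^\circ)$ are within $O(\tau)$.

Finally, let $\pi(\cdot\mid v)$ be the law of $f(x)$ given $v$. From $n$ fresh samples, one can efficiently estimate, to within $o(1)$, the distance between the law of $(v,y,f(x))$ and $\nu(v,y)\pi(a\mid v)$. Replace $\tilde P$ by its simulation and the pseudorandom function by a random function. Fresh points repeat with negligible probability, so their labels are now independent of the decisions given $v$. The estimate therefore tends to zero in probability. By indistinguishability, it also does so in the real experiment, and hence so does the true distance.

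Given $(v,y,f(x))$, the law of $\mathbf z^\circ$ is within $O(1/|\mathbb F|)$ of $\bar\kappa(\cdot\mid v,y)$. These three approximations prove (6) with probability $1-o(1)$. ∎

### A.6 Proofs of Theorems 1 and 3(a)

Take $\mathcal H_1=\mathcal G$, $\mathcal H_2=\mathcal H$ and $\mathcal S=\{\{1\},\{2\}\}$. For $F'=F$ or $F_K$, use the continuous requirement

$$\Phi=-\max\big\{|\mu(g)-\alpha|,\ \ \beta-U_g(h),\ \ U_g(f)-F'(\alpha,\beta)\big\}.$$

By Theorem 4(a), it suffices to show $\mathrm{val}\ge-\varepsilon/2$. We specify $\nu$ and one kernel for the group bit $z_1$ and the benchmark decision $z_2$. At labels of conditional probability zero, copy the kernel from any label of positive probability.

**Theorem 1.** Put $W=1-\alpha+\beta$. Choose a fraction $s=j/L\in[0,1]$ close to $\beta/W$, or any such fraction if $W=0$. Let $A=\mathbb Z_L$ and $Y=\mathbb Z_L\cup\{*\}$. A decision $a$ has utility one exactly when $y\ne*$ and $a-y\in\{0,\dots,j-1\}$.

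Use two signals. The first has mass $\alpha-\beta$, with $y=*$, $z_1=1$ and $z_2=0$. The second has mass $W$. There, $y$ and $z_2$ are independent and uniform in $\mathbb Z_L$, and $z_1=u(z_2,y)$. Given any such $y$, the bit $z_1$ has mean $s$, so the kernel is admissible. Every rule gives

$$\mu(g)=\alpha-\beta+Ws,\qquad U_g(h)=Ws,\qquad U_g(f)=Ws^2.$$

These approach $\alpha$, $\beta$ and $F(\alpha,\beta)$ as $s\to\beta/W$. ∎

**Theorem 3(a).** Take an optimum of (2). Signal $j$ has mass $W_j$. Given this signal, let $y$ and $z_2$ be independent and uniform on $[j]$, and put $t=\alpha_j/W_j$. Set $z_1=1$ with probability $\min(1,jt)$ if $z_2=y$, and with probability $(jt-1)_+/(j-1)$ otherwise. The second case does not occur when $j=1$.

Then $\Pr[z_1=1\mid j,y]=t$, so the kernel is admissible. The group has mass $\alpha$, and $U_g(h)=\sum_j\min(\alpha_j,W_j/j)\ge\beta$. Given signal $j$ and membership in the group, the label is still uniform on $[j]$. So every rule has $U_g(f)\le\sum_j\alpha_j/j=F_K(\alpha,\beta)$. ∎

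### A.7 Proofs of the corollaries

**Corollary 1.** For $K=2$, the objective is $(\alpha+\alpha_1)/2$. The constraints give $\beta\le\alpha_1+(1-\alpha_1)/2$, so $\alpha_1\ge(2\beta-1)_+$. Taking $W_1=\alpha_1=(2\beta-1)_+$ is feasible, which proves the formula.

To show $F\le F_K$, take a feasible point and choose $0\le\beta_j\le\min(\alpha_j,W_j/j)$ summing to $\beta$. For $W_j>0$, put $t=\alpha_j/W_j$ and $b=\beta_j/W_j$. Then $t/j\ge tb\ge F(t,b)$, because $t(1-t+b)-b=(1-t)(t-b)\ge0$. Average with weights $W_j$ and use the convexity of $F$.

For the upper bound, if $\beta\le1/K$, take $W_K=1$ and $\alpha_K=\alpha$. The objective is at most $1/K$. Otherwise let $W=1-\alpha+\beta$ and $s=\beta/W\ge1/K$. Assign mass $\alpha-\beta$ to both $W_K$ and $\alpha_K$, at cost at most $1/K$.

Write $s=\mathbb E[1/I]$ for a random $I\in\{j,j+1\}\subseteq[K]$. Add $W\Pr[I=i]$ to $W_i$, and a $1/i$ fraction of that amount to $\alpha_i$. This gives a feasible point, at additional cost $W\,\mathbb E[1/I^2]$.

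A random variable in $[a,b]$ with mean $s$ has second moment at most $(a+b)s-ab\le s^2(a+b)^2/(4ab)$. Here $b\le2a$, so the additional cost is at most $\frac98Ws^2=\frac98F$. ∎

**Corollary 2.** Let $\beta=U_g(h)$. Since $F\ge\beta^2$, Theorem 2 gives

$$\mathrm{err}_g(f)-\delta\,\mathrm{err}_g(h)\le\beta-U_g(f)\le\beta-\beta^2+\varepsilon\le\tfrac14+\varepsilon.$$

Conversely, $W_2=1$ and $\alpha_2=1/2$ show that $F_K(1/2,1/2)\le1/4$. Theorem 3(a) then forces $\mathrm{err}_g(h)\le2\varepsilon$ and $\mathrm{err}_g(f)\ge1/4-2\varepsilon$. Take $\varepsilon$ small. ∎

**Corollary 3.** Fix a signal in the game. Let $p$, $t$ and $s$ be the conditional means of $y$, $z_1$ and $z_2$. The cheaper decision has expected cost

$$c=\min\{\lambda_0(1-p),\lambda_1p\}\le\lambda.$$

By admissibility, it contributes $tc$ on the group. Again by admissibility, the benchmark contributes at least

$$\lambda_0(1-p)(t+s-1)_++\lambda_1p\,(t-s)_+\ \ge\ c\,(2t-1)_+.$$

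The regret at this signal is therefore at most $\lambda\min(t,1-t)$. Average over signals, use concavity, and apply Theorem 4(b).

For the lower bound, use one signal with $p=\lambda_0/(\lambda_0+\lambda_1)$. Use the kernel from the proof of Theorem 3(a) with $j=2$ and $t=\alpha$, which is admissible for any label distribution. Every rule has cost $\lambda\alpha$ on the group, while the benchmark has cost $\lambda(2\alpha-1)_+$. Apply Theorem 4(a) as in Appendix A.6. ∎
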